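# Limits of attack isolation in secure distributed optimal coordination of nonlinear cyber-physical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-layer architecture of An and Yang for distributed optimal coordination, a local monitor should ignore attacks propagated from its neighbors, and no undetected attack should prevent convergence. This paper studies the price of these requirements, with the optimizer left unchanged. For strict-feedback plants of order $n\ge2$, arbitrary controllers, and monitors that read only the reported tracking error, they are incompatible with bounded signals under an arbitrarily small persistent attack. If undetected attacks and tracking errors must have finite energy, the growth $U(t)$ of the control effort must satisfy $\int^\infty U^{-2/(n-1)}dt<\infty$. For regular $U$, this condition is also sufficient for integrator chains with strongly convex quadratic costs. The obstruction disappears when outputs are compared with a filtered command: for convex costs with locally Lipschitz gradients and a bounded nonempty solution set, adaptive backstepping and a one-state energy test meet all the requirements. For this controller, with $m$ outputs and at least $m(n-1)+2$ unknown parameters, every $C^n$ record that passes the test is a limit of attack-free records. Hence no robust monitor without false alarms detects more such records unless it knows the plant nonlinearities.

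## 1. Introduction

Distributed optimal coordination (DOC) asks a network of physical systems to agree on an output that minimizes a sum of private costs. An and Yang [1] combine the primal-dual flow of [2,3] with adaptive backstepping [4], and allow an adversary to corrupt the outputs reported to the optimizer. Their attack detection and isolation (ADI) scheme has three aims:

- A subsystem with a clean channel is never accused, whatever happens to its neighbors [1, Theorem 2].
- Undetected attacks have finite energy [1, Lemma 6].
- Undetected attacks do not prevent convergence [1, Theorem 3].

For the first aim, the residuals are designed to be driven only by the local reported tracking error.

Limits of attack detection are known for given linear models [5] and for stochastic nonlinear models [6]. In distributed optimization, impossibility results concern adversarial agents [7], and the impact of stealthy agents on gradient tracking is studied in [8]. These results do not address the situation of [1]. There every computing agent is honest, but an attack on one channel moves the commands of other subsystems, and their inertia turns this motion into a residual. To our knowledge, neither the cost of ignoring such residuals nor the best possible monitor has been determined. We obtain three results.

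First, we prove a lower bound for all controllers and all decision rules based on the reported tracking error (Theorem 1). An attack on a neighbor creates an error that the monitor must accept, and this error can then be replayed on the monitor's own channel. To keep its energy finite, an attack-free plant of order $n$ needs an effort that is not $O(t^{(n-1)/2})$. The resulting integral condition is sharp (Theorem 2).

Second, we show that a residual formed with a filtered command achieves all three aims with bounded signals, for every $n$ (Theorem 3).

Third, we prove a converse to the Lyapunov analysis of adaptive backstepping (Theorem 4). For $n\ge2$ and sufficiently many parameters, the Lyapunov bound is, up to closure, the only constraint on the tracking error that holds for all nonlinearities. This identifies the best model-free monitor for our controller, even among centralized monitors.

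Several ingredients are borrowed. Replay attacks appear in [9], and the exponent in Theorem 1 reflects the Landau–Kolmogorov inequality. Theorem 2 uses level-triggered sampling [10]. Reference filters and tuning functions are standard [4], and energy tests for attack detection were proposed in [11]. Theorem 4 is related in spirit to the lossless approximation of dissipative systems [12].

## 2. Preliminaries

### 2.1 Notations

The Euclidean norm is $|\cdot|$, the norm of $L_2[0,\infty)$ is $\|\cdot\|_2$, and $D^i$ is the $i$th time derivative. A superscript $(j)$ refers to subsystem $j$. Unless a single subsystem is being discussed, omitting it denotes the stacked vector. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Graph theory

The communication graph has $N\ge2$ vertices, edge weights $w_{ij}$ and Laplacian $\mathcal L$. Put $L=\mathcal L\otimes I_m$. For a connected undirected graph, $L$ is positive semidefinite and its kernel consists of the vectors $1_N\otimes s$.

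## 3. DOC architecture

Subsystem $j$ is the strict-feedback plant

$$
\begin{aligned}
\dot x_i^{(j)}&=x_{i+1}^{(j)}+\varphi_i^{(j)}(x_1^{(j)},\dots,x_i^{(j)})\theta^{(j)},\qquad i<n,\\
\dot x_n^{(j)}&=\beta^{(j)}u^{(j)}+\varphi_n^{(j)}(x^{(j)})\theta^{(j)},\\
y^{(j)}&=x_1^{(j)}+a^{(j)}.
\end{aligned}\tag{1}
$$

Here $x_i^{(j)}\in\mathbb R^m$, the parameter $\theta^{(j)}\in\mathbb R^p$ is unknown, and $\beta^{(j)}$ is known and invertible. The regressors $\varphi_i^{(j)}$ are smooth for $i<n$ and $C^1$ for $i=n$. The attack $a^{(j)}$ is measurable and locally bounded. The attacker knows the system and may generate it by feedback.

The team problem is

$$\min_{s\in\mathbb R^m}\ \sum_{j=1}^N g^{(j)}(s).\tag{2}$$

With $g(y_r)=\sum_jg^{(j)}(y_r^{(j)})$, the optimizer of [1] is

$$\dot y_r=-\nabla g(y_r)-Lv-kLy,\qquad \dot v=Ly,\qquad k=1+\eta>1.\tag{3}$$

Controller $j$ is a causal function of $x^{(j)}$ and of the signals sent by its own agent, which include the command $y_r^{(j)}$. We assume that the closed loop has a maximal solution, called a *run*, for the attacks considered.

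**Assumption 1.** The costs are convex and differentiable, and (2) has a solution.

**Assumption 2.** The graph is undirected and connected.

Each agent has a causal monitor $\mathcal M^{(j)}$. Until Section 6, alarms are recorded but no channel is disconnected, as in [1, Section 5]. A run is *undetected* if it raises no alarm.

**Objectives.**

- **(I) Isolability.** If $a^{(j)}\equiv0$, then $\mathcal M^{(j)}$ never raises an alarm, whatever the other attacks are.
- **(C) Convergence.** Every undetected run is global, and all $x_1^{(j)}$ and $y_r^{(j)}$ converge to one solution of (2).
- **(E) Finite energy.** Every undetected run is global, with $a\in L_2$ and $x_1-y_r\in L_2$.
- **(B) Boundedness.** Under every bounded attack, the run is global and $x,u,y_r,v$ are bounded.

To measure how badly (B) fails, let $U:[0,\infty)\to[1,\infty)$ be nondecreasing.

- **(B$_U$) Effort of order $U$.** Under every bounded attack, the run is global, $x_1,\dot x_1,y_r,v$ are bounded, and $|D^nx_1(t)|=O(U(t))$.

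For an integrator chain, $D^nx_1$ is the control input.

We call $\mathcal M^{(j)}$ *decoupled* if the only signal it reads is the reported tracking error

$$d^{(j)}=y^{(j)}-y_r^{(j)}.\tag{4}$$

It may be nonlinear and time-varying, have unlimited memory, and know all models and initial states.

**Remark 1.** For a quadratic cost with Hessian $H_j$, the two residuals of [1, (28)–(29)] obey

$$\dot e_r=-H_je_r-k\mathcal L_{jj}(e_r+d^{(j)}),\qquad \dot e_v=-\mathcal L_{jj}(e_v-e_r-d^{(j)}).$$

Every decision rule based on them is then decoupled. The rendezvous problem in [1] has such costs.

**Remark 2.** We treat (C) and (E) as goals and do not use Lemma 6 or Theorem 3 of [1]. They rest on [1, Lemma 4(c)], whose proof takes a single maximizer for suprema defined at different times. The admissible error set in [1] contains every forward translate of a small bump, so the thresholds stay above a positive constant for $t\ge1$. A sufficiently small constant $d^{(j)}$, switched on at $t=1$, is therefore never flagged by $\mathcal M^{(j)}$. The next section shows what any repair with decoupled monitors must cost.

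## 4. Limits of decoupled residuals

### 4.1 Lower bound for arbitrary controllers

**Theorem 1.** Let $n\ge2$ and let Assumptions 1 and 2 hold. Consider any plants (1), any controllers, and any monitors satisfying (I), at least one of which is decoupled.

(a) Properties (B) and (C) cannot both hold.

(b) If (B$_U$) and (E) hold, then

$$\int_0^\infty U(t)^{-2/(n-1)}\,dt<\infty.\tag{5}$$

Both statements remain true if (B) and (B$_U$) are required only for attacks on one channel with amplitude at most $A$, for any fixed $A>0$.

**Proof.** Let $\mathcal M^{(j)}$ be decoupled and let $i$ be a neighbor of $j$. Fix a unit vector $\nu$ and put $b=kw_{ji}A$. We compare two runs with the same initial state.

*First run.* Attack only channel $i$, with $a^{(i)}=A\chi(t)\nu$, where $\chi(t)\in\{-1,1\}$ is specified below. By (3),

$$\dot y_r^{(j)}=R+b\chi\nu,\qquad R=-\nabla g^{(j)}(y_r^{(j)})-(Lv)^{(j)}-k(Lx_1)^{(j)}.\tag{6}$$

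Under (B) or (B$_U$), the signals $y_r,v,x_1$ are bounded and Lipschitz. Thus $R$ is uniformly continuous, and $\zeta=x_1^{(j)}-y_r^{(j)}$ is Lipschitz. By (I), $\mathcal M^{(j)}$ is silent on the input $\zeta$.

*Second run.* Attack only channel $j$, and report $y^{(j)}(t)=y_r^{(j)}(t)+\zeta(t)$, with $\zeta$ taken from the first run. Then $\mathcal M^{(j)}$ receives the same input as before and stays silent. The other monitors are silent by (I). This run is undetected.

(a) Take $\chi(t)=(-1)^{\lfloor t\rfloor}$. Since $n\ge2$, property (B) makes $\dot x_1^{(j)}$ Lipschitz in the first run. By (6), $\dot\zeta$ is a uniformly continuous function minus $b\chi\nu$. For a small fixed $h>0$ and every integer $q\ge1$,

$$|\zeta(q+h)-2\zeta(q)+\zeta(q-h)|=\Big|\int_0^h\big(\dot\zeta(q+s)-\dot\zeta(q-s)\big)ds\Big|\ge bh.$$

Hence $\zeta\not\to0$.

Suppose that (C) holds in the second run, with stacked limit $y^*$. The vector $\xi=Lv+\nabla g(y^*)+Ly_r/k$ lies in the range of $L$, and (3) gives

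$$\dot\xi=-k^{-1}L\big(\nabla g(y_r)+Lv\big)=-k^{-1}L\xi+o(1).$$

Thus $\xi\to0$ and $\dot y_r=-kLy+o(1)$. Also $(Ly)^{(j)}=\mathcal L_{jj}\zeta+o(1)$. Since $y_r$ converges, integration gives $\int_t^{t+h}\zeta\to0$ for every $h>0$. As $\zeta$ is Lipschitz, this forces $\zeta\to0$, a contradiction.

(b) Suppose that the integral in (5) diverges. Choose reciprocals of integers $h_q$ such that

$$U(q+1)h_q^{n-1}\to0,\qquad \sum_qh_q^2=\infty.$$

For example, put $\mu_q=U(q+1)^{-1/(n-1)}$ and round $\mu_q(1+\sum_{l\le q}\mu_l^2)^{-1/2}$ down to the reciprocal of an integer. On $[q,q+1)$, let $\chi$ change sign every $h=h_q$ time units.

Write $\Delta_hf(t)=f(t+h)-f(t)$. On this interval, $b\chi$ has a triangular primitive $\Lambda$ with $\Lambda(t+h)=-\Lambda(t)$ and root mean square $bh/\sqrt{12}$. In the first run, uniformly on $[q,q+1-nh]$,

$$\Delta_h^n\Lambda=(-2)^n\Lambda,\qquad \Delta_h^n{\textstyle\int}R=o(h),\qquad |\Delta_h^nx_1^{(j)}|\le CU(q+1)h^n=o(h).$$

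The middle estimate uses $n\ge2$ and the uniform continuity of $R$. The operator $\Delta_h^n$ has $L_2$ norm at most $2^n$, so (6) yields

$$\|\zeta\|_{L_2[q,q+1]}\ge\big(b/\sqrt{12}-o(1)\big)h_q.$$

Therefore $\zeta\notin L_2$. In the second run $\zeta=a^{(j)}+(x_1^{(j)}-y_r^{(j)})$, which contradicts (E). ∎

### 4.2 Sharpness of the effort condition

The next result is proved in Appendix I.

**Theorem 2.** Let $n\ge2$, let Assumption 2 hold, and let the costs be strongly convex quadratics. Let the plants be integrator chains, initially at rest at $y_r(0)$. If $U$ satisfies (5) and $\sup_tU(t+1)/U(t)<\infty$, then there are controllers and decoupled monitors satisfying (I), (C), (E) and (B$_U$).

For these plants, effort of order $t^\gamma$ thus suffices exactly when $\gamma>(n-1)/2$. For second-order vehicles, Theorem 1 rules out even accelerations of order $\sqrt{t\log t}$ at a vehicle whose own channel is clean.

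**Remark 3.** Theorem 1 uses isolability as stated in [1, Theorem 2(b)], which holds regardless of what the neighbors do. It does not cover a scheme that protects a clean subsystem only by relying on its neighbors to disconnect themselves.

## 5. Distributed ADI with a filtered command

The first run above exploits corners in the command, which a plant with inertia cannot follow. We now let the plant follow a smoothed command that the monitor can also compute.

### 5.1 Design of the controller and the monitor

We suppress the index $j$. The controller and the monitor run identically initialized copies of the filter

$$r_0=y_r,\qquad \varepsilon\dot r_i=r_{i-1}-r_i\quad(1\le i\le n),\qquad r=r_n,\tag{7}$$

where $\varepsilon>0$ is common to all agents. The derivatives $D^ir$, $i\le n$, are linear combinations of $r_0,\dots,r_n$.

The controller is the tuning-functions design [4, Chapter 4] for the reference $r$. Fix $c_i>0$, put $z_0=z_{n+1}=\alpha_0=0$ and $J_i=\partial\alpha_{i-1}/\partial\hat\theta$, and define

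$$
\begin{aligned}
z_i&=x_i-D^{i-1}r-\alpha_{i-1},\qquad
\omega_i=\varphi_i-\sum_{l<i}\frac{\partial\alpha_{i-1}}{\partial x_l}\varphi_l,\qquad
\tau_i=\sum_{l\le i}\omega_l^Tz_l,\\
\alpha_i&=-z_{i-1}-c_iz_i-\omega_i\hat\theta+J_i\tau_i
+\sum_{l<i}\Big(\frac{\partial\alpha_{i-1}}{\partial x_l}x_{l+1}+\frac{\partial\alpha_{i-1}}{\partial(D^{l-1}r)}D^lr+\omega_iJ_l^Tz_l\Big),\\
u&=\beta^{-1}(\alpha_n+D^nr),\qquad \dot{\hat\theta}=\tau_n.
\end{aligned}\tag{8}
$$

With $\tilde\theta=\theta-\hat\theta$, substitution gives

$$\dot z_i=-z_{i-1}-c_iz_i+z_{i+1}+\omega_i\tilde\theta+\sum_{l<i}\omega_iJ_l^Tz_l-\sum_{l>i}J_i\omega_l^Tz_l.\tag{9}$$

The couplings between different $z_i$ are skew-symmetric. Hence, under every attack,

$$V=\tfrac12|z|^2+\tfrac12|\tilde\theta|^2\quad\text{satisfies}\quad \dot V=-\sum_ic_i|z_i|^2.\tag{10}$$

**Assumption 3.** The gradients are locally Lipschitz. Positive bounds $L_M\ge\|L\|$ and $\Omega_j\ge V^{(j)}(0)$ are known.

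The new residual is $e^{(j)}=y^{(j)}-r^{(j)}$. Monitor $j$ raises an alarm when the following inequality fails:

$$\tfrac12|e^{(j)}(t)|^2+c_1\int_0^t|e^{(j)}|^2ds\le\Omega_j.\tag{11}$$

This has the form of the bound in [1, Lemma 3], but its budget is local and remains valid under propagated attacks.

### 5.2 Convergence analysis

**Theorem 3.** Let Assumptions 1–3 hold. There is $\varepsilon_0>0$, depending only on $n,\eta,L_M$, such that for $0<\varepsilon\le\varepsilon_0$ the scheme (3), (7), (8), (11) satisfies (I), (C) and (E). In every undetected run, all states and inputs are bounded and

$$\|a^{(j)}\|_2\le2\sqrt{\Omega_j/c_1}.$$

If the solution set of (2) is bounded, then (B) holds as well.

The proof is in Appendix II. By Theorem 1, no decoupled monitor achieves this combination when $n\ge2$.

### 5.3 The exact limit of detectability

Like the monitor of [1], the test (11) does not use the regressors. We now show that it cannot be improved without them.

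Fix the costs, graph, gains and budgets, and the initial values of $y_r$, $v$, the filters and $\hat\theta$. A choice of regressors, parameter and initial state for plant $j$ is *admissible* if $V^{(j)}(0)\le\Omega_j$, where the controller is built from these regressors by (8).

A *record* is a function $y:[0,T]\to\mathbb R^{Nm}$. It determines all cyber signals through (3) and (7). Let $\mathcal H_T$ be the set of records produced by attack-free networks of admissible plants. Let $\mathcal E_T$ be the set of $C^n$ records that satisfy (11) for all $j$ and all $t\le T$.

Call a smooth function $y^{(j)}$ *regular* if the curve

$$\gamma=(y^{(j)},Dy^{(j)},\dots,D^{n-1}y^{(j)})\in\mathbb R^{nm}$$

has nonzero velocity and is injective. When $nm=2$, we also allow finitely many transversal double points. The following realization lemma is proved in Appendix III.

**Lemma 1.** Let $n\ge2$ and $p\ge m(n-1)+2$. Let $r^{(j)}\in C^{n+1}[0,T]$, let $y^{(j)}$ be regular, and suppose that (11) holds strictly on $[0,T]$. Then some admissible plant, under controller (8) with reference $r^{(j)}$, has $x_1^{(j)}=y^{(j)}$ on $[0,T]$.

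**Theorem 4.** Let Assumptions 1–3 hold, with $n\ge2$ and $p\ge m(n-1)+2$. For every $T>0$, the closure of $\mathcal H_T$ in $C^n[0,T]$ equals $\mathcal E_T$.

**Proof.** By (10), $\mathcal H_T\subset\mathcal E_T$. The map $y\mapsto r$ is continuous from $C^0$ to $C^n$, so $\mathcal E_T$ is closed.

Conversely, take $y\in\mathcal E_T$ with residual $e$. Solve (3) and (7) with the feedback $y^\lambda=r^\lambda+\lambda e$. By continuous dependence, $y^\lambda\to y$ in $C^n$ as $\lambda\uparrow1$, and $y^\lambda$ satisfies (11) strictly. Strictness survives small perturbations of the record.

Regular functions are dense. Indeed, by the multijet transversality theorem [13, Chapter II, Theorem 4.13], the jets of a generic smooth function of one variable at $s$ distinct times avoid any given submanifold of codimension greater than $s$. The relevant codimensions are as follows:

- Zero velocity of $\gamma$ has codimension $nm>1$ at one time.
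- A double point has codimension $nm$ at two times, so it is avoided if $nm\ge3$.
- If $nm=2$, a nontransversal double point has codimension 3 at two times, and a triple point has codimension 4 at three times. The remaining double points are finite in number by compactness.

We may therefore assume that every $y^{(j)}$ is regular and that (11) is strict. Then $y_r\in C^1$ and $r\in C^{n+1}$. Apply Lemma 1 to each subsystem. The resulting trajectories, together with the given cyber signals, solve the attack-free closed loop. By uniqueness, $y\in\mathcal H_T$. ∎

Call a monitor *model-free* if it raises no alarm on any attack-free network of admissible plants. Call it *robust* if, for each $T$, the set of $C^n$ records that cause an alarm by time $T$ is open. Any test that triggers when a continuous residual strictly exceeds a threshold is robust.

**Corollary 1.** Under the hypotheses of Theorem 4, no robust model-free monitor raises an alarm on a $C^n$ record that passes (11). This includes centralized monitors that know the graph and all costs.

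**Proof.** An open set disjoint from $\mathcal H_T$ is disjoint from its closure. ∎

**Remark 4.** If plant $j$ starts with $V^{(j)}(0)=0$, then $e^{(j)}=a^{(j)}$. Every bounded attack in $C^n\cap L_2$, scaled by a small constant, then escapes all these monitors. For this controller, the class $L_2$ in (E) therefore cannot be replaced by $L_q$ with $q<2$, or by any decay rate. Moreover, every $C^n$ record passes (11) on $[0,T]$ for some finite budgets. Without a prior bound, a robust model-free monitor can never reject such a record.

## 6. Secure countermeasure against cyber attacks

Following [1], we remove a subsystem when its monitor raises an alarm. Its edges are deleted from (3), and its filter input becomes a preset state $y_s^{(j)}$.

**Assumption 4.** The subsystems that are never removed induce a connected graph, and the sum of their costs has a minimizer.

**Corollary 2.** Under Assumptions 1–4, with $\varepsilon\le\varepsilon_0$, no attack-free subsystem is removed. Each removed subsystem has $x_1^{(j)}\to y_s^{(j)}$. The true outputs of the others converge to a common minimizer of the sum of their costs.

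**Proof.** Identity (10) survives jumps in the filter input, so removals cause no false alarms. For a removed subsystem, $r\to y_s^{(j)}$, and $z_1\to0$ by (10) and Barbalat's lemma. Deleting edges does not increase $\|L\|$. Appendix II allows arbitrary initial cyber states, so it applies to the remaining network after the last removal. ∎

## 7. Conclusions

For plants of order at least two, monitors based only on the reported tracking error cannot combine isolability and convergence with bounded signals. Finite undetected energy requires the growth condition (5), which is sharp for integrator chains. A filtered command removes this obstruction, and for the resulting backstepping loop a local energy test is the best robust model-free monitor on $C^n$ records. Theorem 4 does not limit monitors that know the regressors, and it leaves the case of fewer parameters open.

## Appendix I

**Proof of Theorem 2.** Put $\delta(t)=U(t)^{-1/(n-1)}$. This function is nonincreasing, at most 1, and square integrable. We describe one controller and omit its index.

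Let $t_0=0$ and $\delta_q=\delta(t_{q-1})$. Let $t_q$ be the first time after $t_{q-1}$ at which either $|y_r(t)-y_r(t_{q-1})|=\delta_q$ or $t=t_{q-1}+1$. Put $h_q=t_q-t_{q-1}$. Fix a smooth $S:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Apply the causal input $u=D^nx_1$ that produces

$$x_1(t)=y_r(0)+\sum_{q\ge1}\big(y_r(t_q)-y_r(t_{q-1})\big)\,S\Big(\frac{t-t_q}{h_q}\Big).\tag{12}$$

*An energy bound valid under every attack.* Let $I_q=[t_{q-1},t_q)$ and $I_q^+=[t_q,t_q+h_q)$. Then

$$|x_1-y_r|\le F+F^+,\qquad F=\sum_q\delta_q1_{I_q},\qquad F^+=\sum_q\delta_q1_{I_q^+}.$$

Since $h_q\le1$, we have $\|F\|_2^2\le1+\|\delta\|_2^2$.

The uncentered Hardy–Littlewood maximal operator $\mathsf M$ is bounded on $L_2$ [14, Chapter I]. For $\psi\ge0$, averaging over $I_q\cup I_q^+$ gives $\int_{I_q^+}\psi\le2\int_{I_q}\mathsf M\psi$. Hence

$$\int F^+\psi\le2\int F\,\mathsf M\psi\le C\|F\|_2\|\psi\|_2.$$

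By duality, $\|x_1-y_r\|_2^2\le B$ for a constant $B$ that depends only on $U$.

This bound holds on any interval of existence. The optimizer is affine, with input $d=x_1-y_r+a$. Thus $y_r$ has a limit at any finite endpoint, sampling times cannot accumulate, and the run is global. The decoupled test $\int_0^t|d^{(j)}|^2\le B$ now satisfies (I) and (E).

*Pointwise bounds.* Call $q$ active at time $t$ if $t\in I_q^+$, and put $\ell_q=t-t_{q-1}$. For active indices,

$$h_q\le\ell_q<2h_q\le2,\qquad \delta(t)\le\delta_q\le C\delta(t).$$

If $q<q'$ are both active, then $\ell_q>2(t-t_q)\ge2\ell_{q'}$. So the active lengths grow geometrically. If all active $h_q$ are at least $h\in(0,1]$, then (12) gives

$$|x_1-y_r|\le C\delta(t)\big(1+\log(1/h)\big),\qquad |D^ix_1|\le C\delta(t)h^{-i}\quad(1\le i\le n).\tag{13}$$

*The closed loop.* With $d=0$, the optimizer is exponentially stable on each invariant set $\sum_jv^{(j)}=\text{const}$. This follows from linearity and LaSalle's principle, applied to the squared distance to equilibrium.

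For a bounded attack, $d\in L_2+L_\infty$, so $y_r$ and $v$ are bounded. Let $b(t)=1+\operatorname{ess\,sup}_{[0,t]}|\dot y_r|$, using the stacked command. We may take $h=\delta(t)/b(t)$ in (13). Since $\delta\log(1/\delta)$ is bounded, (3) gives $b(t)\le C(1+\log b(t))$. Thus $b$ is bounded, and (13) proves (B$_U$).

In an undetected run, $d\in L_2$. Hence $y_r$ converges to the optimum and $\dot y_r\in L_2$. By the Cauchy–Schwarz inequality, we may take $h=c\delta(t)^2$ in (13). This gives $x_1-y_r\to0$ and proves (C). ∎

## Appendix II

**Proof of Theorem 3.**

*Physical dynamics.* By (10), $z$ and $\hat\theta$ are bounded and $\|z_1^{(j)}\|_2^2\le\Omega_j/c_1$. The system (3), (7) is driven by the locally bounded signal $e=z_1+a$. It is linear except for the negative gradient of a convex function, so it has no finite escape time.

By (8), $x_1,\dots,x_n,u$ are continuous functions of $z,\hat\theta,r_0,\dots,r_n$. Every run is therefore global, and $x,u$ are bounded whenever $y_r$ is. If $a^{(j)}=0$, then $e^{(j)}=z_1^{(j)}$, and (10) implies (11). This proves (I).

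*Cyber dynamics.* Let $y^*$ be a stacked solution of (2). Choose $v^*$ with $Lv^*=-\nabla g(y^*)$ and with $v(0)-v^*$ in the range of $L$. Define

$$G(y)=g(y)-g(y^*)-\nabla g(y^*)^T(y-y^*)\ge0,$$

$$\tilde y=y_r-y^*,\qquad \tilde v=v-v^*+\varepsilon L\sum_{i=1}^nr_i,\qquad s_i=\dot r_i,\qquad \Theta^2=|Ly_r|^2+\sum_{i=0}^n|s_i|^2.$$

Since $r_i=y_r-\varepsilon\sum_{l=1}^is_l$, equation (3) becomes

$$s_0=-\nabla G(y_r)-L\tilde v-kLy_r+Lb,\qquad \dot{\tilde v}=L(y_r+e),\tag{14}$$

where $b=-ke+\varepsilon\sum_{i=1}^n(Lr_i+ks_i)$. For $\varepsilon\le1$ we have $|b|\le k|e|+C\varepsilon\Theta$. All constants up to (15) depend only on $n,k,L_M$.

Set

$$W_1=\tfrac12(|\tilde y|^2+|\tilde v|^2),\qquad W_2=G(y_r)+y_r^TL\tilde v,\qquad W_3=\varepsilon\sum_{i=1}^n(n+1-i)|s_i|^2.$$

Using (14) and $\varepsilon\dot s_i=s_{i-1}-s_i$, we obtain almost everywhere

$$
\begin{aligned}
\dot W_1&=-(\tilde y+e)^T\nabla G(y_r)-ky_r^TLy_r+b^TLy_r-e^T(s_0+kLy_r-Lb),\\
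\dot W_2&=-|s_0|^2-s_0^T(kLy_r-Lb)+|Ly_r|^2+(Ly_r)^TLe,\\
\dot W_3&\le n|s_0|^2-\sum_{i=1}^n|s_i|^2.
\end{aligned}
$$

As in the analysis of gradients evaluated at shifted points [15], convexity gives

$$-(\tilde y+e)^T\nabla G(y_r)\le G(y^*-e)-G(y_r).$$

Let

$$W=W_1+\kappa W_2+\frac{\kappa}{4n}W_3,\qquad \kappa=\frac{k}{(2+k^2)L_M}\le\frac1{2L_M}.$$

Then $W\ge W_1/2$. Use $y_r^TLy_r\ge|Ly_r|^2/L_M$ and $k|s_0||Ly_r|\le\frac12|s_0|^2+\frac{k^2}2|Ly_r|^2$. The quadratic terms of $\dot W$ that contain neither $b$ nor $e$ sum to at most

$$-\frac{k}{2L_M}|Ly_r|^2-\frac\kappa4|s_0|^2-\frac\kappa{4n}\sum_{i=1}^n|s_i|^2.$$

The other quadratic terms are at most $C(\varepsilon\Theta+|e|)(\Theta+|e|)$. For sufficiently small $\varepsilon_0$, Young's inequality yields

$$\dot W\le-G(y_r)-c\Theta^2+G(y^*-e)+C|e|^2.\tag{15}$$

*Undetected runs.* By (11), $e\in L_2\cap L_\infty$. Local Lipschitz continuity of the gradient gives $G(y^*-e)\le C|e|^2$. Hence $W$ converges, $\Theta\in L_2$ and $G(y_r)\in L_1$.

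It follows that all states, inputs and state derivatives are bounded. The identities $a=e-z_1$ and $x_1-y_r=z_1-\varepsilon\sum_{i\ge1}s_i$ give (E) and the stated bound on $a^{(j)}$.

By Barbalat's lemma, $z_1$, $Ly_r$ and $G(y_r)$ tend to zero. Every limit point of $y_r$ is therefore a stacked solution of (2).

We finish with Opial's argument [16]. Any stacked solution $y^{**}$ minimizes $G$, so $\nabla g(y^{**})=\nabla g(y^*)$. The functions $W$ built from these two solutions differ only by $\frac12(|y_r-y^*|^2-|y_r-y^{**}|^2)$, so this quantity converges. If both solutions are limit points, they must coincide. Thus $y_r$ converges, and $r$ and $x_1=r+z_1$ have the same limit. This proves (C).

*Bounded attacks.* Now $e$ is bounded. By (15), at almost every time with $\dot W\ge0$ we have $G(y_r)+c\Theta^2\le C$.

If the solution set is bounded, the convex function $G(y)+c|Ly|^2$ has a bounded nonempty set of minimizers, and hence bounded sublevel sets. At those times, $y_r$ and all $s_i$ are therefore uniformly bounded. So is $L\tilde v$, by (14), and so is $\tilde v$, which lies in the range of $L$. Thus $W$ cannot increase above a fixed level. This proves (B). ∎

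## Appendix III

**Proof of Lemma 1.** We omit the index $j$. We first prescribe trajectories of $x$ and $\hat\theta$, and then choose $\varphi_n$ so that they solve the closed loop.

Write $\theta=(\theta_1,\dots,\theta_{n-1},\theta_0)$, with $\theta_i\in\mathbb R^m$ for $i\ge1$ and $\theta_0\in\mathbb R^2$. Any further parameters receive zero regressors and zero estimation error.

*Step 1: the first $n-1$ equations.* For $i<n$, choose constant regressors with $\varphi_i\theta=M_i\theta_i$, where $M_i>0$. These equations of (1) are solved by

$$x_1=y,\qquad x_{i+1}=D^iy-M_i\theta_i.\tag{16}$$

Induction in (8) shows that, for $i<n$, the matrices $\omega_i,J_i$ are constant and

$$\alpha_i=-M_i\hat\theta_i+A_i.$$

Here $A_i$ is linear in $x_1,\dots,x_i$, in $r,\dots,D^{i-1}r$, and in $\hat\theta_1,\dots,\hat\theta_{i-1}$. Its coefficients do not involve $M_l$ for $l\ge i$. In particular, $M_i$ does not enter $J_i\tau_i$ or $\omega_iJ_l^T$, because the $i$th parameter block of $J_l$ vanishes for $l\le i$. Consequently,

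$$z_{i+1}=f_i-M_i\tilde\theta_i,\qquad f_i=D^ie-A_i.$$

Fix a small $\sigma>0$ and a unit vector $\nu$. We have $z_1=e$, and we prescribe

$$z_2=\dots=z_{n-1}=0,\qquad z_n=\sigma\nu.$$

For $i=1,\dots,n-1$ in turn, the function $f_i$ is already determined. Choose $M_i\ge2+\max|f_i|/\sigma$, and put

$$\tilde\theta_i=(f_i-z_{i+1})/M_i,\qquad \theta_i=\hat\theta_i(0)+\tilde\theta_i(0),\qquad \hat\theta_i=\theta_i-\tilde\theta_i.$$

These functions are $C^2$, and $|\tilde\theta_i|\le\sigma$.

*Step 2: storing the unused energy.* Define $\varrho>0$ by

$$\tfrac12\varrho(t)^2=\Omega-\int_0^t\sum_ic_i|z_i|^2ds-\tfrac12|z(t)|^2-\tfrac12\sum_{i=1}^{n-1}|\tilde\theta_i(t)|^2.$$

The right side differs from the slack in (11) by $O(\sigma^2)$, so it is positive on $[0,T]$ for small $\sigma$.

Put $\tilde\theta_0=\varrho(\cos\vartheta,\sin\vartheta)$ for a smooth angle $\vartheta(t)$, and define $\theta_0,\hat\theta_0$ as in Step 1. The prescribed trajectories then satisfy $V(0)=\Omega$ and identity (10).

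*Step 3: the last regressor.* Define

$$P=\dot{\hat\theta}-\omega_1^Tz_1,\qquad Q=\dot z_n+z_{n-1}+c_nz_n.$$

Since $J_1=0$ and $z_2=\dots=z_{n-1}=0$, the update law and the last equation of (9) reduce to

$$\omega_n^Tz_n=P,\qquad \omega_n\tilde\theta=Q.\tag{17}$$

Together with (16), these equations are equivalent to the closed loop.

The first plant equation gives $\dot z_1=-c_1z_1+z_2+\omega_1\tilde\theta$. Also $z_1^Tz_2=z_{n-1}^Tz_n$: the two sides coincide if $n=2$ and both vanish otherwise. Direct differentiation therefore gives

$$\dot V=-\sum_ic_i|z_i|^2+z_n^TQ-\tilde\theta^TP.$$

By Step 2, $z_n^TQ=\tilde\theta^TP$. As $z_n$ and $\tilde\theta$ never vanish, (17) has the $C^1$ solution

$$\omega_n=\frac{z_nP^T}{|z_n|^2}+\frac{Q\tilde\theta^T}{|\tilde\theta|^2}-\frac{(z_n^TQ)\,z_n\tilde\theta^T}{|z_n|^2|\tilde\theta|^2}.\tag{18}$$

By (8), $\varphi_n(x(t))$ must equal $\omega_n(t)$ plus a constant matrix. By (16), $x(t)$ is a translate of $\gamma(t)$. If $\gamma$ is injective, it is an embedded arc, and the prescribed values extend to a $C^1$ function $\varphi_n$ on $\mathbb R^{nm}$. The functions $\alpha_1,\dots,\alpha_{n-1}$ do not depend on $\varphi_n$, so the earlier steps are unaffected. This proves the lemma in the injective case.

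*Step 4: double points.* It remains to treat $n=2$, $m=1$. Then (18) reads $\omega_2=P^T/z_2$, with

$$P=\Big(\frac{\dot z_2-\dot f_1}{M_1}-M_1z_1,\ -\dot{\tilde\theta}_0\Big).$$

We need $\omega_2(t_1)=\omega_2(t_2)$ at each of finitely many disjoint pairs of crossing times.

Replace the constant $z_2$ by a smooth function with values in $[\sigma/2,2\sigma]$ such that, at every crossing time,

$$z_2=\sigma,\qquad \dot z_2=\dot f_1+M_1^2z_1.$$

Steps 1–3 remain valid with the same $M_1$, and the first entry of $P$ now vanishes at those times. For each pair, choose $\vartheta$ to satisfy

$$\vartheta(t_1)=0,\quad \vartheta(t_2)=\frac\pi2,\quad \dot\vartheta(t_1)=\frac{\dot\varrho(t_2)}{\varrho(t_1)},\quad \dot\vartheta(t_2)=-\frac{\dot\varrho(t_1)}{\varrho(t_2)}.$$

Then $\dot{\tilde\theta}_0=(\dot\varrho(t_1),\dot\varrho(t_2))$ at both times, so the values of $\omega_2$ agree.

Near a crossing, choose coordinates $(\xi_1,\xi_2)$ in which the two branches are the axes. Their prescribed values $F_1,F_2$ extend as $F_1(\xi_1)+F_2(\xi_2)-F_1(0)$. A partition of unity completes the construction of $\varphi_2$. ∎
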